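\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Polynomial Inverse Theorem for Max Lin-2\\ Above Average with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gutin, Kim, Szeider and Yeo (J. Comput. Syst. Sci. 77, 2011) applied moment inequalities to \textsc{Max Lin-2} parameterized above half the total weight, and found a system of equations that defeats their method. We show that for unit weights their example is the only obstruction: every reduced \textsc{no}-instance with parameter $k$ is the sum of at most $2k$ affine copies of it and a system of weight polynomial in $k$. For weights bounded by a constant, the coefficient function of a reduced \textsc{no}-instance is a signed sum of polynomially many affine subspaces. In fact, we prove Cohen's idempotent theorem with a polynomial bound, in every finite abelian group, for positive definite functions that are bounded by a constant away from the identity. We also obtain Hoffman's structure theorem with polynomial bounds for signed graphs, and show that the largest eigenvalue problem for Pauli Hamiltonians with coefficients $\pm1$ is fixed-parameter tractable above average.
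\end{abstract}

\section{Introduction}

An instance of a parameterized problem comes with an integer $k$, the \emph{parameter}. The problem is \emph{fixed-parameter tractable} if instances of size $N$ can be decided in time $f(k)N^{O(1)}$ for a computable function $f$. In a maximization problem, a natural parameter is the amount by which a solution must exceed the average. Most large instances are then \textsc{yes}-instances, and the difficulty lies in understanding the others.

Consider a system of linear equations over $\GF(2)$ with positive integral weights of total $W$. We call it \emph{reduced} if the left-hand sides are nonzero and distinct. The \emph{excess} $X(z)$ of an assignment $z$ is the weight that it satisfies minus the weight that it falsifies. Thus weight $W/2+k$ can be satisfied exactly when $\max X\ge 2k$. Gutin, Kim, Szeider and Yeo~\cite{GKSY} proved in three special cases that a reduced \textsc{no}-instance has $\E(X^2)=O(k^2)$, and hence $O(k^2)$ equations. Their Remark~2 shows that the argument fails on the system
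\begin{equation}\label{complete}
\sum_{i\in I}y_i=1\qquad(\emptyset\ne I\subseteq\{1,\dots,d\})
\end{equation}
with unit weights. Its excess is $1-2^d$ at $y=0$ and $1$ elsewhere. We call \eqref{complete} a \emph{complete system} whenever $y_1,\dots,y_d$ are affine functions of the variables with linearly independent linear parts.

Crowston et al.~\cite{CFG} later proved, by a different method, that the general problem is fixed-parameter tractable. They asked for a structural characterization of the systems with maximum excess less than $2k$. Some structure follows from Cohen's idempotent theorem~\cite{Cohen}, made quantitative by Green and Sanders~\cite{GS}: an integer-valued function whose Fourier coefficients have absolute sum at most $K$ is a signed sum of boundedly many cosets. The coefficient function of a \textsc{no}-instance has this property with $K=2k$. However, the best published bounds known to us are $\exp(K^{3+o(1)})$ for $\GF(2)^n$ and $\exp(K^{4+o(1)})$ for finite abelian groups, both due to Sanders~\cite{S1,S2}.

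Polynomial bounds were recently found for related one-sided questions. Jin, Milojevi\'c, Tomon and Zhang~\cite{JMTZ} proved that a graph of average degree $d$ and least eigenvalue at least $-d^{\gamma}$ has a clique of size $d^{1-O(\gamma)}$. They deduced a polynomial bound in Chowla's cosine problem. Bedert~\cite{Bedert} obtained such a bound independently, also for coefficients from a fixed finite set. Our aim is an exact decomposition of the whole instance, with polynomial bounds, in the presence of signs, weights and large subgroups.

The method is as follows. A \textsc{no}-instance gives a family of vectors with integral inner products. We show that every probability distribution on such a family has a polynomially large part on which almost all inner products are equal. The mean of this part determines a subgroup. The subgroups that arise belong to a class that is closed under intersection and has only short chains of large members. This keeps inclusion--exclusion polynomial. The probabilistic statements are proved in Section~\ref{secP}.

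In Section~\ref{secW}, we show that an integer-valued positive definite function $h$ on a finite abelian group, with $h(0)=K\ge2$ and $|h|\le w$ elsewhere, is a signed sum of $K^{(w+1)^{O(1)}}$ cosets. For \textsc{Max Lin-2}, $w$ is the largest weight in the reduced system. The bound is polynomial for every fixed $w$. It does not improve on Sanders's bounds when $w$ is comparable to $K$.

In Section~\ref{secU}, we prove that a signed graph with least eigenvalue at least $-K$ is a sum of signed cliques, at most $K$ through each vertex, and a matrix with $K^{O(1)}$ nonzero entries per row. We deduce that a reduced \textsc{no}-instance with unit weights is the sum of at most $2k$ complete systems and a system of weight $(2k)^{O(1)}$. Every such sum has maximum excess $(2k)^{O(1)}$. So for unit weights this answers the question of~\cite{CFG} up to a polynomial change of $k$.

In Section~\ref{secQ}, we replace the parity functions by Pauli matrices, which need not commute. For coefficients $\pm1$, and with no restriction on locality, we show that deciding whether there is an eigenvalue at least $2k$ is fixed-parameter tractable. Section~\ref{secD} contains a limiting example and open problems.

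\section{Probabilistic Inequalities}\label{secP}

All probability spaces are finite, and logarithms are natural. We use two standard facts about variance. The mean of an integer-valued random variable is within one standard deviation of an integer. If a function of $r$ independent variables has variance at most $v$ in each variable, however the others are fixed, then its variance is at most $rv$ (the Efron--Stein inequality). We also need the theorem of Haussler and Welzl~\cite{HW}.

\begin{lemma}\label{net}
If a family of events has VC-dimension at most $d\ge1$ and each event has probability at least $\beta$, then some set of $O((d/\beta)\log(2d/\beta))$ points meets all of them.
\end{lemma}

Let $(y_a)$ be vectors in a Euclidean space, and let $a,b$ be independent indices with distribution $\pi$. The kernel $N(a,b)=\ip{y_a}{y_b}$ acts on $L^2(\pi)$ and has the same nonzero eigenvalues as $\E(y_ay_a^T)$. Their squares sum to $\E N(a,b)^2$. The sum $T_N(s)$ of the $s$ largest is the maximum of $\E|\Pi y_a|^2$ over orthogonal projections $\Pi$ of rank at most $s$. Powers of kernels are taken \emph{entrywise}. The power $N^r$ is the kernel of the vectors $y_a^{\otimes r}$, so it is positive semidefinite, and for every such $\Pi$,
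\begin{equation}\label{tensor}
(\E|\Pi y_a|^2)^r\le \E|\Pi y_a|^{2r}\le T_{N^r}(s^r).
\end{equation}
Subtracting the mean from all $y_a$ projects $N$ orthogonally, in $L^2(\pi\times\pi)$, onto the kernels with zero row and column means. We call this \emph{centering}.

For integers $K>w\ge1$, a \emph{$(K,w)$-family} is a finite family of vectors $v_a$ such that $|v_a|^2=K$ and $\ip{v_a}{v_b}\in\{-w,\dots,w\}$ for $a\ne b$. The next lemma bounds a fourth moment independently of $K$. It extends the recursive eigenvalue inequality that Jin et al.~\cite{JMTZ} derived from the entrywise identity $A^2=A$ for adjacency matrices.

\begin{lemma}\label{moment}
Let $\pi$ be a distribution on a $(K,w)$-family with $\max_a\pi(a)\le (K+1)^{-44w}$, and let $B=2(w+1)^4$. Every orthogonal projection $\Pi$ of rank at most $s$, where $s\ge1$, satisfies $\E|\Pi v_a|^4\le B^2s^{1/4}$.
\end{lemma}

\begin{proof}
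Put $q=2w$, $M(a,b)=\ip{v_a}{v_b}$, $N=(1+M)^q$ and $T=T_N$. Then $1\le T(s)\le(K+1)^q$ for all $s\ge1$. Let $Q$ be the polynomial of degree at most $q$ with $Q(i)=(1+i)^{2q}$ for $i=-w,\dots,w$. By Lagrange interpolation, the absolute values of its coefficients sum to at most $(q+1)(w+1)^{3q}\le C$, where $C=(w+1)^{4q}$.

The polynomial $C(1+t)^q-Q(t)$ has nonnegative coefficients, so $CN-Q(M)$ is positive semidefinite. The kernel $N^2-Q(M)$ is diagonal, with entries at most $(K+1)^{6q}$. Its eigenvalues on $L^2(\pi)$ are therefore at most $1/S$, where $S=(K+1)^{16q}$. By \eqref{tensor}, if $s^2\le S$ then
\[
T(s)^2\le T_{N^2}(s^2)\le C\,T(s^2)+1\le 2C\,T(s^2).
\]
Given $s\ge2$, let $i\ge0$ be least with $s^{2^{i+1}}>S$. Applying this inequality $i$ times gives
\[
\frac{T(s)}{2C}\le\left(\frac{T(s^{2^i})}{2C}\right)^{2^{-i}}\le S^{2^{-i}/16}\le s^{1/8}.
\]
Finally, apply \eqref{tensor} to the vectors $(1,v_a)$ and the projection $1\oplus\Pi$, of rank at most $2s$. We get $\E(1+|\Pi v_a|^2)^q\le 2C(2s)^{q/8}$. Since $q\ge2$,
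\[
(\E|\Pi v_a|^4)^{1/2}\le(2C)^{1/q}(2s)^{1/8}\le Bs^{1/8}.\qedhere
\]
\end{proof}

As in~\cite{JMTZ}, we now pass to a dense part of the family. Here the mean inner product may have to cross several integers, and we control this by one extremal choice.

\begin{lemma}\label{sun}
There is $c=c(w)\le(w+1)^{O(1)}$ with the following property. Let $0<\varepsilon\le1/K$, and let $\pi$ be a distribution on a $(K,w)$-family with $\max_a\pi(a)\le\varepsilon^c$. Then there are a distribution $\pi'\le\varepsilon^{-c}\pi$ and an integer $j\in\{0,\dots,w\}$ such that $\Prob(\ip{v_a}{v_b}\ne j)\le\varepsilon$ for independent $a,b$ drawn from $\pi'$.
\end{lemma}

\begin{proof}
Put $B_1=3072B^2$, $B_2=4wB_1$, $A=6B_2$ and $c=2A(w+1)+88w$. Write $\|t\|$ for the distance from $t$ to the nearest integer, and let
\[
\Psi(x)=\int_0^{\min(x,w+1)}\frac{dt}{\varepsilon+\|t\|}\le 2(w+1)\log(1/\varepsilon).
\]
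For a nonzero measure $0\le\omega\le\pi$ of mass $|\omega|$, let $x(\omega)$ be the squared length of the mean of $v_a$ under $\omega/|\omega|$. Choose $\omega$ to maximize
\[
\Phi(\omega)=A\Psi(x(\omega))+\log|\omega|.
\]
The maximum exists because $\Phi\to-\infty$ as $|\omega|\to0$. Since $\Phi(\pi)\ge0$, we have $|\omega|\ge\varepsilon^{2A(w+1)}$. Let $\pi'=\omega/|\omega|$; all probabilities below refer to $\pi'$. Its atoms are at most $\varepsilon^{88w}\le(K+1)^{-44w}$, so Lemma~\ref{moment} applies.

Let $u=\E v_a$ and $x=|u|^2=\E\ip{v_a}{v_b}$. Then $x\le w+K\varepsilon^{88w}<w+1/2$. Let $j$ be an integer nearest to $x$, let $p=\Prob(\ip{v_a}{v_b}\ne j)$, and suppose that $p>\varepsilon$. Since $|x-j|\le 2wp+K\varepsilon^{88w}$,
\begin{equation}\label{near}
\varepsilon+\|x\|\le4wp.
\end{equation}

Put $z_a=v_a-u$ and $d_a=\ip{u}{z_a}$. If $\omega(a)>0$, we may decrease $\omega(a)$ by $t|\omega|$ for small $t>0$. The derivative of $\Phi$ at $t=0$ is $-2Ad_a/(\varepsilon+\|x\|)-1$, and it cannot be positive. Hence $d_a\ge-2wp/A$. As $\E d_a=0$, we also have $\E|d_a|\le4wp/A$.

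Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\E(v_av_a^T)$. Lemma~\ref{moment} gives $\lambda_i\le Bi^{-7/8}$. Let $s=\lceil(342B^2/p)^{4/3}\rceil$, and let $\Pi$ project onto the first $s$ eigenvectors, or onto all of them if there are fewer. By centering and by the triangle inequality, respectively,
\[
\E\ip{(I-\Pi)z_a}{z_b}^2\le\sum_{i>s}\lambda_i^2\le\tfrac43B^2s^{-3/4},
\qquad \E|\Pi z_a|^4\le16B^2s^{1/4}.
\]
Put $\Lambda=8Bs^{1/8}/\sqrt p\le24B^2p^{-2/3}$. By Markov's inequality, each of the events
\[
|d_a|+|d_b|>\tfrac14,\qquad |\ip{(I-\Pi)z_a}{z_b}|>\tfrac18,\qquad |\Pi z_a|^2>\Lambda
\]
has probability at most $p/4$. So with probability at least $p/4$ none of them occurs and $\ip{v_a}{v_b}\ne j$. In that case $|\ip{v_a}{v_b}-x|\ge1/2$, and the identity
\[
\ip{z_a}{z_b}=\ip{v_a}{v_b}-x-d_a-d_b
\]
gives $|\ip{\Pi z_a}{z_b}|\ge1/8$. Fixing a suitable $a$ and a sign, we obtain a vector $y$ with $|y|^2\le\Lambda$ and a set $Y$ with $\pi'(Y)\ge p/8$ such that $\ip{y}{z_b}\ge1/8$ for all $b\in Y$.

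Let $u_Y=\E(v_b\mid b\in Y)$. Then $|u_Y-u|^2\ge1/(64\Lambda)\ge2p^{2/3}/B_1$, and hence
\[
|u_Y|^2=x+2\,\E(d_b\mid b\in Y)+|u_Y-u|^2\ge x+p^{2/3}/B_1.
\]
The last quantity is below $w+1$. By \eqref{near}, restricting $\omega$ to $Y$ increases $A\Psi$ by at least
\[
A\int_0^{p^{2/3}/B_1}\frac{dt}{4wp+t}
=6B_2\log\Big(1+\frac{p^{-1/3}}{B_2}\Big)\ge6\log(1+p^{-1/3})\ge\log\frac{64}{p}.
\]
It decreases $\log|\omega|$ by at most $\log(8/p)$. This contradicts the choice of $\omega$.
\end{proof}

\section{Max Lin-2 with Bounded Weights}\label{secW}

Equations with the same left-hand side can be merged without changing the excess~\cite{GKSY}, so we state the problem for reduced systems.

\begin{quote}
\textsc{Max Lin-2 Above Tight Lower Bound} (\textsc{LinALB})

\emph{Instance:} A reduced system of equations $a_j\cdot z=b_j$ over $\GF(2)$, $j=1,\dots,m$, with positive integral weights $w_j$, and an integer $k\ge1$.

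\emph{Parameter:} $k$.

\emph{Question:} Does $X(z)=\sum_jw_j(-1)^{b_j+a_j\cdot z}$ take a value at least $2k$ on $\GF(2)^n$?
\end{quote}

A function $h$ on a finite abelian group $G$ is \emph{positive definite} if $h(a)=\int\chi(a)\,d\nu(\chi)$ for a nonnegative measure $\nu$ on the characters of $G$. The \emph{coefficient function} of an instance is given by $h(0)=2k$, $h(a_j)=-(-1)^{b_j}w_j$, and $h=0$ elsewhere. Since
\[
\sum_ah(a)(-1)^{a\cdot z}=2k-X(z),
\]
the coefficient function of a \textsc{no}-instance is positive definite.

For the next three lemmas, fix a positive definite $h:G\to\mathbb Z$ with $h(0)=K>w\ge1$ and $|h(a)|\le w$ for $a\ne0$. The matrix $(h(a-b))$ is the Gram matrix of a $(K,w)$-family $(v_a)_{a\in G}$. For a subgroup $V$, let $V^\perp$ be the group of characters trivial on $V$. The mean of $h$ on $a+V$ is $h_V(a)=\int_{V^\perp}\chi(a)\,d\nu$. Call $V$ \emph{closed} if
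\begin{equation}\label{closed}
h_V(0)-h_V(t)=\int_{V^\perp}(1-\operatorname{Re}\chi(t))\,d\nu\ge\tfrac12\qquad\text{for all }t\notin V.
\end{equation}
Both $G$ and $\{0\}$ are closed. A \emph{closed coset} is a coset of a closed subgroup. It is \emph{large} if it has at least $K$ elements, and \emph{small} otherwise.

\begin{lemma}\label{chain}
A nonempty intersection of closed cosets is a closed coset. A strictly decreasing chain of closed cosets has at most $4K+1$ members, of which at most $4w+5$ are large.
\end{lemma}

\begin{proof}
The integral in \eqref{closed} can only grow when $V$ shrinks, which gives the first claim. If $V'\subsetneq V$ and $V'$ is closed, then averaging $h_{V'}(0)-h_{V'}(t)$ over $t\in V$ gives $h_{V'}(0)-h_V(0)\ge1/4$. It remains to note that $0\le h_V(0)\le\min(K,\,w+K/|V|)$.
\end{proof}

Put $\theta=(12K)^{-(w+1)}$, $\varepsilon=(\theta/(4K^2))^4$ and $\beta=\varepsilon^{c(w)}/2$. Thus $1/\beta\le K^{(w+1)^{O(1)}}$.

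\begin{lemma}\label{heavy}
Let $C$ be a coset of a closed subgroup $V$, and let $\pi$ be a distribution on $C$. Suppose that $h-h_V\ge1/2$ throughout the support of $\pi$, or $h-h_V\le-1/2$ throughout it. Then $\pi(C')\ge\beta$ for some closed coset $C'\subsetneq C$.
\end{lemma}

\begin{proof}
The hypothesis implies $|C|>1$. If some point has probability more than $\varepsilon^{c(w)}$, take it as $C'$. Otherwise let $\pi'$ and $j$ be given by Lemma~\ref{sun}, and draw all random elements independently from $\pi'$.

We have $\E(h(a-b)-j)^2\le4K^2\varepsilon$. By centering, the covariance matrix of $v_a$ has norm at most $2K\sqrt\varepsilon$. So for each fixed $t$, both $h(t+a)$ and $h(t-a)$ have variance at most $2K^2\sqrt\varepsilon$. Let $\varphi(\chi)=\E\chi(a)$ and
\[
F_\ell(t)=\E\,h\Big(t+\sum_{i=1}^{\ell}(a_i-b_i)\Big)=\int|\varphi|^{2\ell}\chi(t)\,d\nu.
\]
For $\ell\le w+2$, the variable being averaged has variance at most $4\ell K^2\sqrt\varepsilon\le\theta^2$, by the Efron--Stein inequality. Hence $F_\ell(t)$ is within $\theta$ of an integer for every $t$.

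The numbers $F_1(0),\dots,F_{w+2}(0)$ are nonnegative and nonincreasing, and the integer nearest to the first is $j\le w$. Therefore $F_\ell(0)-F_{\ell+1}(0)\le2\theta$ for some $\ell\le w+1$. H\"older's inequality for the measure $(1-|\varphi|^2)\,d\nu$, whose mass is at most $K$, gives
\begin{equation}\label{idem}
F_1(0)-F_2(0)=\int|\varphi|^2(1-|\varphi|^2)\,d\nu\le K(2\theta)^{1/(w+1)}<\tfrac18.
\end{equation}

As is usual in proofs of Cohen's theorem, near-integrality now yields a subgroup. Let
\[
D(t)=F_1(0)-F_1(t)=\tfrac12\int|\varphi|^2|1-\chi(t)|^2\,d\nu.
\]
For each $t$, either $D(t)\le2\theta$ or $D(t)\ge1-2\theta$. Since $\sqrt D$ is subadditive, $U=\{t:D(t)\le2\theta\}$ is a subgroup. Averaging $D$ over $U$ gives
\begin{equation}\label{outside}
\int_{\chi\notin U^\perp}|\varphi|^2\,d\nu\le2\theta.
\end{equation}
As $|\varphi|\le1$, for $t\notin U$ we obtain $\int_{U^\perp}(1-\operatorname{Re}\chi(t))\,d\nu\ge D(t)-4\theta\ge1/2$. Thus $U$ is closed.

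By \eqref{idem}, $\E D(a-b)<1/8$, so $\Prob(a-b\in U)\ge1/2$. Hence some coset of $U$ has $\pi'$-measure at least $1/2$. Its intersection $C'$ with $C$ is closed and has $\pi(C')\ge\beta$. If $C'=C$, then $U^\perp\subseteq V^\perp$, and \eqref{outside} gives
\[
|\E(h(a)-h_V(a))|=\Big|\int_{\chi\notin V^\perp}\varphi\,d\nu\Big|\le\sqrt{2\theta K}<\tfrac12,
\]
contrary to the hypothesis.
\end{proof}

The next step follows the combination of duality and Lemma~\ref{net} familiar from Alon and Kleitman~\cite{AK}.

\begin{lemma}\label{cover}
There is $L\le K^{(w+1)^{O(1)}}$ such that, on every closed coset $C$, the function $h$ is constant outside the union of at most $L$ closed cosets properly contained in $C$.
\end{lemma}

\begin{proof}
Let $C$ be a coset of $V$. A point of $C$ at which $|h-h_V|<1/2$ has as its value the integer nearest to the mean of $h$ on $C$. So it suffices to cover the two sets $Y^\pm=\{a\in C:\pm(h-h_V)(a)\ge1/2\}$.

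Let $Y$ be one of them, and assume that it is nonempty. By Lemma~\ref{heavy} and the minimax theorem, there is a random closed coset $C'\subsetneq C$ with $\Prob(a\in C')\ge\beta$ for each $a\in Y$. If the events ``$a\in C'$'' shatter $\{C_1,\dots,C_d\}$, then $C_1,\ C_1\cap C_2,\ \dots,\ C_1\cap\dots\cap C_d$ are nonempty and strictly decreasing. By Lemma~\ref{chain}, $d\le4K+1$. Now apply Lemma~\ref{net}.
\end{proof}

We are ready for the main theorem.

\begin{theorem}\label{main}
There is an absolute constant $c_0$ such that the following holds. Let $G$ be a finite abelian group, let $w\ge1$ be an integer, and let $h:G\to\mathbb Z$ be positive definite, with $h(0)=K\ge2$ and $|h(a)|\le w$ for $a\ne0$. Then
\[
h=\sum_{i=1}^M\pm1_{C_i},\qquad M\le K^{(w+1)^{c_0}},
\]
where the $C_i$ are cosets of subgroups of $G$. In particular, this holds with $K=2k$ for the coefficient function of every \textsc{no}-instance of \textsc{LinALB} with weights at most $w$.
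\end{theorem}

\begin{proof}
Since $|h|\le K$, we may assume $w\le K$. Adding $1_{\{0\}}$ to $h$ if necessary, we may assume $w<K$. The case $|G|<K$ is trivial. Put $r=4w+5$.

Build a tree with root $G$, in which the children of a large coset are those given by Lemma~\ref{cover} and small cosets are leaves. By Lemma~\ref{chain} its depth is at most $r$. Let $\mathcal F_0$ consist of the large cosets in the tree and all singletons contained in its small cosets. Then $|\mathcal F_0|\le K(L+1)^r$.

For $a\in G$, let $I(a)$ be the intersection of the members of $\mathcal F_0$ containing $a$. Put $F(a)=I(a)$ if $I(a)$ is large, and $F(a)=\{a\}$ otherwise. Let $\mathcal F=\{F(a):a\in G\}$. Starting from $G$, intersect successively with members of $\mathcal F_0$ that contain $a$ and make the intersection smaller. Within $r$ steps we reach $I(a)$ or a small coset. Hence $|\mathcal F|\le(K+1)|\mathcal F_0|^r$. Also, $a\in F(b)$ implies $F(a)\subseteq F(b)$, and a chain in $\mathcal F$ has at most $r+1$ members.

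We claim that $F(a)$ determines $h(a)$. Suppose that $F(a)=F(b)$ is large. Then $a$ and $b$ lie in the same large cosets of the tree and in none of its small ones. Descending from the root, we reach a large coset that contains both points and has no child containing either. So $h(a)=h(b)$.

Write $h(F)$ for the value determined by $F\in\mathcal F$. Define integers $z_F$, larger sets first, by
\[
z_F=h(F)-\sum_{F'\in\mathcal F,\ F'\supsetneq F}z_{F'}.
\]
Then $\sum_Fz_F1_F(a)=\sum_{F\supseteq F(a)}z_F=h(a)$. Induction along chains gives $|z_F|\le K(|\mathcal F|+1)^r$. Therefore $\sum_F|z_F|\le K^{(w+1)^{O(1)}}$.
\end{proof}

\noindent{\bf Remark 1.} Every weight in a \textsc{no}-instance is at most $2k$, so deleting an equation raises the maximum excess by at most $2k$. Hence, for fixed $w$, the bound remains polynomial if polynomially many equations have weight above $w$.

\medskip\noindent{\bf Remark 2.} Let $n_1,\dots,n_m$ be distinct positive integers, and suppose that $K+2\sum_jc_j\cos(n_jx)\ge0$ for all $x$, with integers $K\ge2$ and $0<|c_j|\le w$. Theorem~\ref{main} in a cyclic group of large prime order gives $m\le K^{(w+1)^{c_0}}$. So the case without nontrivial proper subgroups already contains a polynomial bound in Chowla's problem, with a weaker exponent than in~\cite{Bedert,JMTZ}.

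\section{Signed Graphs and Unweighted Max Lin-2}\label{secU}

Hoffman~\cite{Hoffman} showed that a graph with bounded least eigenvalue is close, at every vertex, to a union of cliques; see also Kim, Koolen and Yang~\cite{KKY}. Their arguments rest on Ramsey's theorem. We follow Hoffman's idea of representing a large clique by a single vector, and use Lemma~\ref{sun} to obtain polynomial bounds. For graphs without negative edges, the clique theorem of~\cite{JMTZ} could serve in its place.

\begin{theorem}\label{signed}
Let $K\ge2$ be an integer, and let $A$ be a symmetric matrix with entries in $\{0,\pm1\}$, zero diagonal and least eigenvalue at least $-K$. There are $R\le K^{O(1)}$ and a set $\Sigma$ of vectors with entries in $\{0,\pm1\}$ such that:
\begin{enumerate}
\item each index lies in the support of at most $K$ members of $\Sigma$;
\item the supports of two members share at most $R$ indices;
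\item each row of $A+KI-\sum_{\sigma\in\Sigma}\sigma\sigma^T$ has at most $R$ nonzero entries.
\end{enumerate}
Moreover, $\Sigma\cup-\Sigma$ is invariant under all signed permutation matrices commuting with $A$.
\end{theorem}

\begin{proof}
Let $A+KI$ be the Gram matrix of $(v_a)$. Put $\theta=1/(100K^2)$ and $T=K^2/\theta^2$. A \emph{sunflower} is a set of $T$ vectors $\pm v_a$ with distinct indices whose pairwise inner products are all $0$ or all $1$. In the second case it is a \emph{clique}. Any set of at least $R=T^{2c(1)}$ vectors $v_a$ contains a sunflower. Indeed, apply Lemma~\ref{sun} to the uniform distribution with $\varepsilon=T^{-2}$, and draw $T$ vectors from $\pi'$. With positive probability all their pairwise inner products equal $j$, and then they are distinct because $j<K$.

Let $u_C$ be the mean of a sunflower $C$. The centered Gram matrix of $C$ has norm at most $K$, so
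\begin{equation}\label{bessel}
\frac1T\sum_{x\in C}\ip{y}{x-u_C}^2\le\theta^2\qquad\text{whenever }|y|^2\le K.
\end{equation}
If $C$ is not a clique, then $|u_C|^2=K/T$, and $|\ip{y}{u_C}|\le\theta$ for all such $y$.

Let $C$ be a clique, so that $|u_C|^2\le1+\theta$. By \eqref{bessel}, for each $v=\pm v_a$ the number $\ip{v}{u_C}$ is within $\theta$ of an integer $\sigma_C(v)$. This integer lies in $\{0,\pm1\}$, since $|\ip{v}{u_C}|\le1+K/T$. It equals $1$ for $v\in C$. We identify $\sigma_C$ with the vector $(\sigma_C(v_a))_a$, and let $\Sigma$ contain one member of each pair $\pm\sigma_C$. The invariance is immediate.

For cliques $C,C'$, a second use of \eqref{bessel} shows that $\ip{u_C}{u_{C'}}$ is within $2\theta$ of $0$, $1$ or $-1$. If it is near $\pm1$, then $|u_C\mp u_{C'}|^2\le6\theta$. Since $\sqrt{6\theta K}+2\theta<1$, this gives $\sigma_C=\pm\sigma_{C'}$. Conversely, if $\sigma_C=\pm\sigma_{C'}$, averaging over $C'$ shows that the inner product is near $\pm1$. For each $\sigma\in\Sigma$, let $u_\sigma$ be the mean of one clique with $\sigma_C=\sigma$.

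Suppose that $t=K+1$ members of $\Sigma$ are nonzero at $v=v_a$, and let $y$ be the sum of the corresponding vectors $\sigma(v)u_\sigma$. Then $\ip{v}{y}\ge t(1-\theta)$ and $|y|^2\le t(1+2t\theta)$. The Cauchy--Schwarz inequality gives $t(1-\theta)^2\le K(1+2t\theta)$, whence $1\le2t^2\theta<1$. This proves (1).

Given a sunflower $C$ and a list of at most $K+1$ vectors $y$ with $|y|^2\le K$, \eqref{bessel} provides $x\in C$ with $|\ip{y}{x-u_C}|\le1/10$ for all of them. Set $\sigma_C=0$ if $C$ is not a clique. By integrality, $\ip{v_a}{x}=\sigma_C(v_a)$ if $v_a$ is on the list. If $u_\sigma$ is on the list, then $\sigma(x)=\pm1$ when $\sigma=\pm\sigma_C$, with matching signs, and $\sigma(x)=0$ otherwise.

The list $u_\sigma,u_{\sigma'}$ shows that the common support of distinct $\sigma,\sigma'\in\Sigma$ contains no sunflower, which proves (2). For (3), list $v_a$ and all $u_\sigma$ with $\sigma(v_a)\ne0$. Then $\ip{v_a}{x}=\sum_\sigma\sigma(v_a)\sigma(x)$. So the nonzero positions in row $a$ contain no sunflower either.
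\end{proof}

We apply this in a setting that covers both equations and Pauli matrices. A \emph{signed group} is a finite group $\Gamma$ with a central element $-1$ of order two, such that $\gamma\delta=\pm\delta\gamma$ for all $\gamma,\delta\in\Gamma$. We write $\pm S$ for $S\cup-S$.

\begin{lemma}\label{group}
Let $\Gamma$ be a signed group. Let $h:\Gamma\to\mathbb Z$ satisfy $h(1)=K\ge2$, $h(-\gamma)=-h(\gamma)$, and $|h(\gamma)|\le1$ for $\gamma\ne\pm1$. Suppose that $(h(\gamma^{-1}\delta))$ is a Gram matrix. Then
\[
h=h_0+\sum_{i=1}^t(1_{S_i}-1_{-S_i}),
\]
where $t\le K$ and the $S_i$ are subgroups not containing $-1$. Here $\sum_\gamma|h_0(\gamma)|\le L$ and $|S_i\cap\pm S_j|\le L$ for $i\ne j$, with $L=K^{O(1)}$.
\end{lemma}

\begin{proof}
The Gram vectors satisfy $v_{-\gamma}=-v_\gamma$. Apply Theorem~\ref{signed} with one index for each pair $\pm\gamma$. Then $\Sigma\cup-\Sigma$ is a set of odd functions on $\Gamma$, invariant under left translation. Let $\sigma_1,\dots,\sigma_t$ be those with value $1$ at the identity. We have $t\le K$, and $h-\sum_i\sigma_i$ has at most $2R$ nonzero values, each of size at most $2K$.

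Fix $\sigma=\sigma_i$. Let $Q=\{\gamma:\sigma(\gamma)=1\}$, and let $S$ be the subgroup of all $s$ with $\sigma(s\,\cdot)=\sigma$. Then $S\subseteq Q$ and $-1\notin S$. The set $Q$ is a union of cosets $S\gamma$, and different cosets give different functions $\sigma(\gamma\,\cdot)$ among $\sigma_1,\dots,\sigma_t$. Hence $|Q|\le K|S|$.

If $Q=S$, then $\sigma=1_S-1_{-S}$. Otherwise take $\gamma\in Q\setminus S$. For $s\in S$ we have $\sigma(\gamma s)=\pm\sigma(s\gamma)=\pm1$. Thus $S$ lies in the supports of two different $\sigma_j$, so $|S|\le R$ and $|Q|\le KR$. We absorb every $\sigma_i$ of this second kind into $h_0$. The bound on intersections is part (2) of Theorem~\ref{signed}.
\end{proof}

\begin{theorem}\label{unit}
The excess of a \textsc{no}-instance of \textsc{LinALB} with unit weights can be written as
\[
X=X_0+X_1+\dots+X_t,\qquad t\le2k,
\]
where $X_1,\dots,X_t$ are excesses of complete systems and $X_0$ is the excess of a system of total weight $W_0\le(2k)^{O(1)}$. Conversely, every such sum satisfies $\max X\le W_0+t$.
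\end{theorem}

\begin{proof}The equations $a\cdot z=b$ form a signed group under addition, in which $-1$ is the equation $0=1$. Apply Lemma~\ref{group} to $(a,b)\mapsto(-1)^bh(a)$, where $h$ is the coefficient function. Each $S_i$ is spanned by independent, consistent equations $y_1=0,\dots,y_d=0$. Its nonzero elements contribute $-\sum_{I\ne\emptyset}(-1)^{\sum_{l\in I}y_l}$ to $X$, and this is the excess of \eqref{complete}. The values of $h_0$ at $a\ne0$ give $X_0$. The converse holds because $X_i\le1$ for $i\ge1$.
\end{proof}

\section{Pauli Hamiltonians}\label{secQ}

A \emph{Pauli string} is a tensor product of $n$ matrices from
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix},
\]
specified by listing its factors. The strings are Hermitian, unitary, and orthonormal with respect to the normalized trace $\tau$. The diagonal strings are the parity functions, so the following problem contains \textsc{LinALB} with unit weights. The average eigenvalue of $H$ is $0$.

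\begin{quote}
\textsc{Pauli Hamiltonian Above Average} (\textsc{PauliAA})

\emph{Instance:} Distinct non-identity Pauli strings $P_1,\dots,P_m$, coefficients $c_j\in\{-1,1\}$, and an integer $k\ge1$.

\emph{Parameter:} $k$.

\emph{Question:} Does $H=\sum_jc_jP_j$ have an eigenvalue at least $2k$?
\end{quote}

Let $K=2k$. The strings multiplied by powers of $\mathrm i$ form a signed group $\Gamma$, in which every element squares to $\pm I$. So a subgroup $S$ without $-I$ consists of commuting Hermitian involutions. The sum of its elements is $|S|\Pi_S$, where $\Pi_S$ is an orthogonal projection of rank $2^n/|S|$.

\begin{lemma}\label{find}
In time $2^{K^{O(1)}}(nm)^{O(1)}$ we can either conclude that the answer is \textsc{yes}, or find an identity
\begin{equation}\label{pauli}
KI-H=H_0+\sum_{i=1}^t|S_i|\Pi_{S_i},\qquad t\le K,
\end{equation}
where $H_0$ is an integer combination of Pauli strings whose coefficients have absolute sum at most $L'=K^{O(1)}$.
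\end{lemma}

\begin{proof}
Put $h(\gamma)=\operatorname{Re}\tau(\gamma^{-1}(KI-H))$, so that $KI-H=\frac12\sum_\gamma h(\gamma)\gamma$. In a \textsc{no}-instance, $(h(\gamma^{-1}\delta))$ is the real Gram matrix of the matrices $\gamma(KI-H)^{1/2}$. So $h$ has a decomposition as in Lemma~\ref{group}; fix one.

On any coset of $S_i$, the term $1_{S_i}-1_{-S_i}$ is constant, and the other terms together are nonzero at no more than $KL$ points. Hence any subset $C\subseteq S_i$ of size $T=2KL+1$ determines $S_i$:
\begin{equation}\label{major}
S_i=\{\gamma: h(\gamma x)=1\text{ for more than half of the }x\in C\}.
\end{equation}
For every $C$, the right-hand side lies in $(\operatorname{supp}h)C^{-1}$ and can be listed in polynomial time.

We use a search tree whose nodes are lists of subgroups, starting with the empty list. Let $Y$ be the set of elements with $h=1$ that lie in no listed subgroup. The node is a leaf if $|Y|<L+KT$ or the list has $K$ members. Otherwise choose $L+KT$ elements of $Y$ and branch over all their subsets $C$ of size $T$. Append the right-hand side of \eqref{major} if it is a subgroup without $-I$, and discard the branch if not.

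In a \textsc{no}-instance, $h_0$ vanishes on at least $KT$ of the chosen elements, and each of these lies in an unlisted $S_i$. So some branch lists only distinct subgroups $S_i$ of the fixed decomposition. At its leaf, every unlisted $S_i$ has at most $L+KT+2KL$ elements. Subtracting the listed terms from $h$ therefore leaves a function of absolute sum at most $L'=L+2K(L+KT+2KL)$. We test this last condition at every leaf. Any leaf that passes gives \eqref{pauli}. If none passes, the answer is \textsc{yes}.
\end{proof}

\begin{theorem}\label{quantum}
\textsc{PauliAA} can be decided exactly by a deterministic classical algorithm in time $2^{2^{O(k)}}(nm)^{O(1)}$.
\end{theorem}

\begin{proof}
We may assume that Lemma~\ref{find} returns \eqref{pauli}. Write $|S_i|=2^{d_i}$ with $d_1\le\dots\le d_t$, and put $D_i=L'+d_1+\dots+d_i$. Let $s\ge0$ be least such that $s=t$ or $d_{s+1}>D_s+K$, and put $D=D_s$. Then $D\le2^K(L'+K)$. The matrix
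\[
H'=H_0+\sum_{i\le s}|S_i|\Pi_{S_i}
\]
lies in an algebra $\mathcal A$ generated by at most $D$ Pauli strings, and thus spanned by at most $2^D$ of them.

Let $E\in\mathcal A$ be the projection onto the eigenspace of the least eigenvalue of $H'$. Each Pauli coefficient of $E$ has absolute value at most $\tau(E)$. Hence $\tau(E)=\tau(E^2)\le2^D\tau(E)^2$, and $E$ has rank at least $2^{n-D}$. The projections $\Pi_{S_i}$ with $i>s$ have total rank at most $K2^{n-D-K}<2^{n-D}$. So they all vanish on some nonzero vector in the range of $E$. As they are positive semidefinite, $KI-H$ and $H'$ have the same least eigenvalue.

The answer is therefore \textsc{no} exactly when $H'$ is positive definite. Left multiplication by $H'$ on $\mathcal A$ has the same eigenvalues as $H'$. In the basis of Pauli strings it is a Hermitian matrix over $\mathbb Z[\mathrm i]$ of order at most $2^D$, and we test it by computing its leading principal minors.
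\end{proof}

\section{Discussions}\label{secD}

One might hope that removing the complete systems restores the bound of~\cite{GKSY}, so that $\E(X_0^2)=O(k^2)$ in Theorem~\ref{unit}. It does not. For odd $n\ge3$, let $K=2^{(n-1)/2}$ and $G=\GF(2^n)^2$, and put
\[
h(a,b)=\frac1{2K}\sum_{x\in\GF(2^n)}(-1)^{\mathrm{Tr}(ax+bx^3)}.
\]
Then $h(0)=K$, and $h\in\{0,\pm1\}$ elsewhere~\cite{Gold}. So $h$ defines a system with unit weights that is a \textsc{no}-instance for $k=K/2+1$. With counting measure on $G$, we have $|G|=4K^4$ and $\|h\|_2^2=2K^4$.

The points $(x,x^3)$ have distinct pairwise sums, so an affine subspace of size $s$ contains at most $2\sqrt s$ of them. It follows that $\ip{h}{\chi1_V}\le2K\sqrt{|V|}$ for every subspace $V$ and character $\chi$. If $g=\sum_{i\le t}\chi_i1_{V_i}$, then $\|g\|_2^2\ge\sum_i|V_i|$, because the summands have nonnegative inner products. Hence $\ip{h}{g}\le2K\sqrt t\,\|g\|_2$ and $\|h-g\|_2^2\ge2K^4-4K^2t$. For $t\le2k$ the origin contributes only $O(K^2)$ to this, so $\E(X_0^2)=\Omega(k^4)$. The exponent given by our proof is far larger than $4$, and it would be interesting to find the true one.

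The main question left open is whether the exponent in Theorem~\ref{main} can be made independent of $w$. Lemma~\ref{moment} interpolates at $2w+1$ points, so this seems to need a new idea. We also do not know whether Theorem~\ref{quantum} extends to arbitrary integer coefficients, or whether its doubly exponential dependence on $k$ is necessary.

\end{document}
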